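# Verifying Priority Rules for Multiarmed Bandits of Every Size and Horizon: A Complete Test for Regular Rested Chains and Undecidability in General

Claude

*Autonomous unpublished manuscript*

We ask when a stationary priority rule is optimal for every number of arms, every initial state and every finite horizon. The arms are independent copies of one finite Markov chain. One arm is played at a time and the others rest. We give an exact condition in terms of power series attached to a single arm. For regular chains, which include all chains with positive transition probabilities and generic rewards, we reduce the condition to a finite test that is necessary and sufficient. For general finite chains we prove that no such test exists. The question is undecidable even with a fixed number of states, and it remains so if one asks only for the existence of optimal indices, which may depend on time. Two sensor management examples illustrate the positive results.

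## 1. INTRODUCTION

Suppose that a sensor must divide a fixed number of looks among many targets. What is known about each target evolves as a Markov chain when that target is observed, and the final reward is a sum over targets. The same Markov decision problem (MDP) describes the allocation of trials among treatments or of processing time among jobs. Dynamic programming solves any one instance. A designer usually wants more: a priority rule, with a proof that it is optimal however many targets appear and however much time is available.

If unobserved targets do not change and rewards are discounted over an infinite horizon, Gittins' theorem supplies such a rule [10]. For a finite horizon, exact optimality is known for particular models, such as two-point bandits [3], [6], symmetric search [5] and channel sensing [1]. See [14] for a survey. For general chains there are constant-factor approximations [12].

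Washburn and Schneider [18] looked for a general way to verify exact optimality. They proved that a strategy is optimal if it is optimal at the last step, its decisions can be deferred, and the transitions commute. The checkable forms of their conditions apply to all numbers of targets and all horizons at once, but miss some rules known to be optimal. Their paper ends by asking for a generalization that covers priority index rules in general.

We read that question as asking for verifiable conditions that are also necessary, and obtain two answers. First, such conditions exist for stationary rules when the targets are identical, rest while unobserved, and follow a finite chain that is regular in the sense of Definition 4. The test consists of a sign condition on finitely many rational functions and a single finite dynamic program. Second, without regularity no such conditions exist, because the problem is undecidable. Resting targets always have commuting transitions, so this rules out a complete verifiable criterion for the class in [18] and for any larger class.

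To our knowledge neither result was known. Earlier negative results rest on other features: restless motion for PSPACE-hardness [15], and partial observation [13] or network routing [9] for undecidability. Here the arms are finite, independent and fully observed, which is the setting where the discounted problem is solved by an index.

Several of our tools are classical. For a numerical discount factor, the identity in Theorem 1 combines the interchange argument of [10], [17] with the product form of [19]. Related decompositions appear in [4], [8]. We read the identity coefficient by coefficient. The finite test uses Bernstein's theorem on positive polynomials [16], and uses holding probabilities in the spirit of ratio limit theorems [11]. The negative result uses the unsolvability of Hilbert's tenth problem [7] and the idea of embedding linear recurrences in Markov chains [2].

Section 2 gives the exact condition. Section 3 gives the finite test and the undecidability theorem, and Section 4 gives two examples. The longer proofs are in the Appendix.

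## 2. NECESSARY AND SUFFICIENT CONDITION

A **bandit** $(p,r)$ consists of transition probabilities $p(b\mid a)$ and a reward $r(a)$ on the states $\{1,\ldots,s\}$. There are $n\ge2$ targets. At each time $t=0,\ldots,T-1$ exactly one target is observed and moves according to $p$, while the others stay where they are. The objective is to maximize $E\sum_i r(X_i(T))$. Define the **gain**

$$g(a)=\sum_b p(b\mid a)r(b)-r(a). \tag{1}$$

Up to a constant, the objective is the expected sum of the gains of the observed states. Theorems 1 and 2 use only $p$ and $g$, so they apply equally to arbitrary running rewards $g$.

DEFINITION 1 As in [18], a **priority index rule** is a strategy set $\Phi(x,t)=\arg\max_i M_i(x_i,t)$. We allow arbitrary real indices, which may also depend on $n$ and $T$. The rule is **optimal for $(n,T)$** if, at every state and time, each decision in $\Phi$ attains the maximum in the dynamic programming equation.

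Given a numbering of the states, the **stationary rule** is $\Phi(x)=\arg\min_i x_i$. It is **greedy** if $g(1)\ge\cdots\ge g(s)$. It is **universally optimal** if it is optimal for all $(n,T)$.

A stationary rule that is optimal at the last step must be greedy. We regard a configuration of targets as a multiset, and write $x+y$ for $x$ with one more target in state $y$. We write $[z^t]h$ for a coefficient of a power series $h$, and $h\succeq0$ if all its coefficients are nonnegative.

DEFINITION 2 Let $W(x)$ be the series whose coefficient of $z^t$ is the expected gain at time $t$ under the stationary rule from $x$. Let $W_y(x)$ be the corresponding series from $x+y$ when the added target is observed first and the rule is followed afterwards. The **loss series** is

$$L(y,x)=\frac{W(x+y)-W_y(x)}{1-z}. \tag{2}$$

Thus $[z^t]L(y,x)$ is the reward lost by this one deviation when $t+1$ steps remain.

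DEFINITION 3 Observe one target repeatedly, starting from state $a$, and let $\tau_k=\min\{t\ge1:X(t)\ge k\}$. With the convention $z^\infty=0$, put

$$F_k(a,b)=E_a[z^{\tau_k};X(\tau_k)=b],\qquad F_k(a)=\sum_{b\ge k}F_k(a,b),$$

$$A_k(a)=E_a\sum_{t<\tau_k}z^t=\frac{1-F_k(a)}{1-z},\qquad G_k(a)=E_a\sum_{t<\tau_k}z^tg(X(t)).$$

For $k<y$ the **interchange series** are

$$H_{k,y}=G_k(k)A_k(y)-G_k(y)A_k(k),\qquad \hat H_{k,y}=\frac{H_{k,y}}{1-F_k(k,k)}. \tag{3}$$

These are all rational functions of $z$, obtained from linear systems of size at most $s$.

THEOREM 1 *Let $\Pi_k(x)=\prod_{i:x_i<k}F_k(x_i)$. Then*

$$L(y,x)=\sum_{k<y}H_{k,y}\,U_k(x),\qquad U_k(x)=\frac{\Pi_k(x)-\Pi_{k+1}(x)}{1-F_k(k)}\succeq0. \tag{4}$$

*The stationary rule is universally optimal if and only if $L(y,x)\succeq0$ for all $y$ and $x$. If it is optimal for $(T+1,T)$, then it is optimal for $(n,T)$ for every $n$.*

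COROLLARY 1 *If $\hat H_{k,y}\succeq0$ for all $k<y$, the stationary rule is universally optimal. More generally, suppose that $T_0\ge1$ and that $[z^t]\hat H_{k,y}\ge0$ for all $k<y$ and $t\ge T_0$. Then the rule is universally optimal if and only if it is optimal for $(T_0+1,T_0)$.*

REMARK 1 In this model, the checkable deferral condition of [18, Proposition 1] says that $p(a\mid y)=0$ for $a<y-1$. It gives $A_k(y)=1$ and $G_k(y)=g(y)$ for $k<y$. For a greedy rule it follows that $H_{k,y}=G_k(k)-g(y)A_k(k)\succeq0$. Corollary 1 therefore contains that case, and also permits jumps over several priority levels.

## 3. VERIFIABILITY OF THE CONDITION

Theorem 1 involves infinitely many coefficients of infinitely many series. We now consider when finitely many checks suffice.

Let $P_j$ be the transition matrix restricted to $\{1,\ldots,j\}$, let $\rho_j$ be its spectral radius, and put $\rho_0=0$. The series $A_j$, $G_j$ and $H_{j,y}$ converge for $|z|<1/\rho_{j-1}$. If $P_j$ is irreducible with positive diagonal, then $\rho_{j-1}<\rho_j$ by the Perron–Frobenius theorem, so these series converge at $1/\rho_j$.

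DEFINITION 4 A bandit with distinct gains, numbered so that $g(1)>\cdots>g(s)$, is **regular** if

(a) $p(a\mid a)>0$ for all $a$, and $P_j$ is irreducible for all $j<s$;

(b) $H_{j,j+1}(1/\rho_j)\ne0$ for all $j<s$.

REMARK 2 If all transition probabilities are positive, the bandit is regular for every $r$ outside finitely many hyperplanes. To see this, fix a numbering. Both $g(a)-g(b)$ and $H_{j,j+1}(1/\rho_j)$ are linear forms in $g$ that vanish on constants. The latter is nonzero because $g(j+1)$ has coefficient $-A_j(j)$. By irreducibility, every vector is of the form (1) plus a constant, so both are also nonzero forms in $r$.

THEOREM 2 *Let the bandit be regular.*

*(i) If the greedy rule is universally optimal, then*

$$H_{j,j+1}(z)>0\qquad\text{for } 0\le z\le1/\rho_j,\quad j=1,\ldots,s-1. \tag{5}$$

*(ii) If (5) holds, there is an integer $T_0$ such that $[z^t]L(y,x)>0$ whenever $t\ge T_0$ and $\min x<y$, whatever the number of targets. For rational $p$ and $r$, such a $T_0$ can be computed.*

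*Hence the greedy rule is universally optimal if and only if (5) holds and the rule is optimal for $(T_0+1,T_0)$. In particular, universal optimality is decidable for regular bandits with rational data.*

REMARK 3 For $z<1$, condition (5) compares the ratios of discounted gain to discounted time that define Gittins indices. Finite horizons require the same ordering to persist for "discount factors" up to $1/\rho_j$, which typically exceeds one.

The next theorem shows that the regularity assumption cannot simply be dropped.

THEOREM 3 *There is an algorithm that converts a polynomial $D$ with integer coefficients into a bandit with rational data and distinct gains, such that the following hold.*

*(i) If $D$ has no zero in nonnegative integers, the greedy rule is universally optimal.*

*(ii) If $D$ has such a zero, there are $n$ and $T$ for which no priority index rule is optimal.*

*The number of states depends only on the number of variables of $D$ and a bound on its degree. The chain has no cycles other than self-transitions.*

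COROLLARY 2 *There is an integer $s_0$ such that the following hold for bandits with $s_0$ states, rational data and distinct gains.*

*(i) It is undecidable whether the greedy rule is universally optimal. It is also undecidable whether an optimal priority index rule exists for every $(n,T)$.*

*(ii) Any sufficient condition for universal optimality that an algorithm can confirm whenever it holds must fail for some bandit whose greedy rule is universally optimal.*

*(iii) No computable function of $(p,r)$ bounds the least horizon at which the greedy rule fails, when it does fail.*

PROOF By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is a fixed integer polynomial in a parameter and several unknowns such that no algorithm decides, given the parameter, whether it has a zero in nonnegative integers. Theorem 3 then gives (i).

A failure of optimality can always be found by solving the dynamic programs one after another. Running this search alongside a complete sufficient condition would decide the problem, which proves (ii). A computable bound $T$ would reduce the problem to the single case $(T+1,T)$ by Theorem 1, which proves (iii). ∎

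REMARK 4 For all the bandits in Theorem 3, the proof shows that with two targets every nongreedy decision has a loss series with positive coefficients. The loss under discount factor $\beta$ is $(1-\beta)L$ evaluated at $z=\beta$. Hence the Gittins rule is the greedy rule for every $\beta<1$. The discounted optimal policies do not distinguish case (i) from case (ii).

## 4. SENSOR MANAGEMENT EXAMPLES

### A. Identification Problem

A target is in one of three track-quality states $1,2,3$, or in the absorbing state $4$, meaning identified. The reward is the number of identified targets, so $g(a)=p(4\mid a)$ for $a\le3$ and $g(4)=0$. Assume $g(1)>g(2)>g(3)>0$. Transitions among the track states are otherwise arbitrary. Put

$$\lambda=p(1\mid1)+\frac{p(1\mid3)[g(1)-g(2)]-p(1\mid2)[g(1)-g(3)]}{g(2)-g(3)}. \tag{6}$$

PROPOSITION 1 *Observing the target most likely to be identified at the next look is universally optimal if and only if*

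$$\lambda\le\min\{\rho_2,\ p(1\mid1)+p(2\mid2)\}. \tag{7}$$

For example, let the first three rows of the transition matrix be $(0.2,0.1,0.1,0.6)$, $(0.1,0.2,0.3,0.4)$ and $(\pi,0,0.8-\pi,0.2)$. Then $\lambda=\pi$ and $\rho_2=0.3$, so the rule is universally optimal exactly when $\pi\le0.3$. The deferral condition of Remark 1 requires $\pi=0$. In this example

$$[z^t]L(3,\{2\})=(0.3-\pi)\,0.3^t+(\pi-0.1)\,0.1^t.$$

As $\pi$ decreases to $0.3$, the first failure occurs at arbitrarily long horizons.

### B. Classification with a Limited Number of Looks

Suppose that each target reaches an absorbing state after at most $d$ looks, and that all gains are nonnegative. This covers Bayesian classification with any finite set of classes, finite measurement alphabet and loss matrix, provided that only $d$ informative looks per target are available. Finitely many different priors and sensors are allowed, since the state can record the kind of target.

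PROPOSITION 2 *A stationary rule that ranks the absorbing states last is universally optimal if and only if it is optimal for $2d$ targets and horizon $2d-1$.*

## 5. CONCLUSION

For identical rested targets with a regular finite chain, optimality of a stationary priority rule at all sizes and horizons has a complete finite test. For arbitrary finite chains it has none, and neither does the existence of optimal indices. The program of [18] can therefore be completed only on restricted classes.

We have not estimated the size of $T_0$, and the finite test does not cover restless motion or time-dependent indices. The chains in Theorem 3 are purpose-built. We do not claim that undecidability holds within Bayesian classification models.

## APPENDIX. PROOFS OF RESULTS

### A. Proof of Theorem 1

If $\min x\ge y$, the deviation agrees with the rule and $L(y,x)=0$. Otherwise write $x=x'+k$ with $k=\min x<y$, and drop the subscript $k$ from $F$ and $G$.

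When all other targets are in states $\ge k$, the rule stays with an observed target until it is again in a state $\ge k$. Summing over $v,w\ge k$, we therefore have

$$W(x+y)=G(k)+\sum_wF(k,w)W(x'+w+y),$$

$$W_y(x)=G(y)+F(y)G(k)+\sum_{v,w}F(y,v)F(k,w)W(x'+v+w),$$

$$W_y(x'+w)=G(y)+\sum_vF(y,v)W(x'+v+w).$$

Use the third equation to eliminate the double sum from the second, subtract from the first, and divide by $1-z$. This gives

$$L(y,x)=H_{k,y}+\sum_{w\ge k}F_k(k,w)\,L(y,x'+w). \tag{8}$$

Now run the rule on $x$ alone. Call $t$ a **$k$-epoch** if state $k$ is observed at time $t$ and no state greater than $k$ has been observed earlier. Let $u_k(t)$ be the probability of this event. Equation (8) advances from one epoch to the next. Each $F_k(k,w)$ has zero constant term, so iteration gives

$$L(y,x)=\sum_{k<y}H_{k,y}\sum_tu_k(t)z^t.$$

Let $\sigma_k$ be the first time at which a state $\ge k$ is observed. It is the sum of the independent times $\tau_k$ of the targets with $x_i<k$, so $Ez^{\sigma_k}=\Pi_k(x)$. The $k$-epochs divide $[\sigma_k,\sigma_{k+1})$ into runs. Given the past, each run is distributed as $\tau_k$ started from $k$. Hence

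$$A_k(k)\sum_tu_k(t)z^t=\frac{\Pi_k(x)-\Pi_{k+1}(x)}{1-z}. \tag{9}$$

Thus $U_k(x)=\sum_tu_k(t)z^t$, which proves (4).

By backward induction, the rule is optimal for $(n,T)$ exactly when its own value satisfies the dynamic programming equations. This means that $[z^t]L(y,x)\ge0$ for all $t<T$, all $y$, and all $x$ with $n-1$ entries.

For $t<T$, the probabilities $u_k(t)$ depend only on the $T$ smallest entries of $x$. Also, adding entries equal to $s$ does not change (4). So the case of $T$ entries covers all others. ∎

### B. Proof of Corollary 1

Moving the term $w=k$ to the left in (8) gives

$$L(y,x)=\hat H_{k,y}+\sum_{w>k}\frac{F_k(k,w)}{1-F_k(k,k)}\,L(y,x'+w). \tag{10}$$

The multipliers have nonnegative coefficients and zero constant term. Therefore, if all loss series have nonnegative coefficients below degree $t$, and every $[z^t]\hat H_{k,y}$ is nonnegative, then all loss series have nonnegative coefficients in degree $t$. Induction on $t$ and Theorem 1 give both statements. ∎

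We record a special case of (10):

$$L(j+1,\{j\})=\hat H_{j,j+1}. \tag{11}$$

### C. Proof of Theorem 2

*Necessity.* Suppose that the rule is universally optimal. By (11), $\hat H_{j,j+1}\succeq0$, and its constant term is $g(j)-g(j+1)>0$. For $0\le z<1/\rho_j$, the factor

$$\frac1{1-F_j(j,j)}=\sum_tz^tP_j^t(j,j)$$

is finite and positive. Hence $H_{j,j+1}(z)>0$ on this interval. Continuity and Definition 4(b) give the endpoint. This proves (i).

For (ii), assume (5). Fix $y\ge2$ and put $z_0=1/\rho_{y-1}$ and $\|h\|=\sum_t|[z^t]h|\,z_0^t$. For $k<y$, the series $A_k$, $G_k$ and $H_{k,y}$ have radius of convergence greater than $z_0$.

*Step 1: $H_{k,y}>0$ on $[0,z_0]$ for all $k<y$.* Fix $z\in[0,z_0]$ and put

$$m_k=G_k(k)/A_k(k),\qquad C_k(a)=m_kA_k(a)-G_k(a).$$

Then $C_k(k)=0$, and $C_k(a)=H_{k,a}/A_k(k)$ for $a>k$.

Let $k\le y-2$ and $a>k$. Splitting a run at its visits to $k$ gives

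$$A_{k+1}(a)=A_k(a)+\gamma A_k(k),\qquad G_{k+1}(a)=G_k(a)+\gamma G_k(k),$$

where $\gamma=F_k(a,k)/(1-F_k(k,k))$. Consequently

$$C_k(a)=(m_k-m_{k+1})A_{k+1}(a)+C_{k+1}(a).$$

Taking $a=k+1$ and using (5) shows that $m_k>m_{k+1}$. Taking $a=y$ then gives $C_k(y)>C_{k+1}(y)$. Finally, $C_{y-1}(y)>0$ by (5).

*Step 2: three estimates that are uniform in the configuration.* Fix a time $t$ and a configuration $x$ with $\min x<y$. Put $S(t)=\Pr\{\sigma_y>t\}>0$, and define the linear functionals

$$\Lambda_k(h)=[z^t]\,hU_k(x),\qquad k<y.$$

First, summing (9) over $k<y$ gives

$$\sum_{k<y}\Lambda_k(A_k(k))=S(t). \tag{12}$$

Second, let $C$ be the ratio of the largest to the smallest entry of the positive right Perron vector of $P_{y-1}$. A target in a state below $y$ stays below $y$ for $i$ further observations with probability at least $\rho_{y-1}^i/C$. While it does so, $\sigma_y$ cannot occur. Hence $u_k(t-i)\le S(t-i)\le Cz_0^iS(t)$, and so

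$$|\Lambda_k(h)|\le C\|h\|\,S(t). \tag{13}$$

Third, let $\kappa=\min_ap(a\mid a)>0$. Consider the Markov chain whose state is the configuration together with the largest state observed up to and including the present time. Its transition matrix $\Gamma$ satisfies $\Gamma-\kappa I\ge0$ entrywise. Moreover, $u_k(t)$ is the entry of $\Gamma^t\chi_k$ at the initial state, where $\chi_k$ is an indicator vector. For $i+j\le t$, it follows that

$$\Lambda_k\big(z^i(1-\kappa z)^j\big)=\big(\Gamma^{t-i-j}(\Gamma-\kappa I)^j\chi_k\big)(\text{initial state})\ge0. \tag{14}$$

*Step 3: a polynomial certificate.* By Step 1, we can choose a rational $\varepsilon>0$ such that $h_k=H_{k,y}-\varepsilon A_k(k)$ is positive on $[0,z_0]$ for every $k<y$. We claim that there are polynomials $f_k$ with

$$f_k>0\ \text{ on }[0,1/\kappa],\qquad \|h_k-f_k\|\le\frac{\varepsilon}{2Cs}. \tag{15}$$

Truncate $h_k$ so that the norm of the tail is less than both $\varepsilon/(4Cs)$ and $\min_{[0,z_0]}h_k$. The truncation is positive on $[0,z_2]$ for some rational $z_2>z_0$. Choose a rational $z_1\in(z_0,z_2)$ and add $(z/z_1)^j$. As $j\to\infty$, this term tends to zero in norm and to infinity uniformly for $z\ge z_2$. This proves the claim.

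Bernstein's theorem [16] states that a polynomial strictly positive on $[0,1]$ is, for all large $N$, a nonnegative combination of the polynomials $u^i(1-u)^{N-i}$. Apply it with $u=\kappa z$. Let $T_0\ge1$ be a value of $N$ that works for every $k$ and $y$. It does not depend on $x$.

For $t\ge T_0$, (14) gives $\Lambda_k(f_k)\ge0$. By (4), (12), (13) and (15),

$$[z^t]L(y,x)=\varepsilon S(t)+\sum_{k<y}\Lambda_k(f_k)+\sum_{k<y}\Lambda_k(h_k-f_k)\ge\tfrac12\varepsilon S(t)>0.$$

*Step 4: computability.* For rational data, $\rho_j$ and $C$ are computable algebraic numbers. All the sign conditions above, including (5) and regularity, can be decided by Sturm's theorem. The coefficients of $h_k$ are dominated in absolute value by those of the rational function

$$2\max_a|g(a)|\,A_k(k)A_k(y)+\varepsilon A_k(k),$$

which gives computable tail bounds tending to zero. Each choice in Step 3 can therefore be made by a terminating search. The final assertions of the theorem follow from Theorem 1. ∎

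### D. Proof of Theorem 3

The construction makes certain coefficients of the loss series equal to positive multiples of the values of a given polynomial. The main work is to keep all other coefficients positive, in every configuration.

Write the variables of $D$ as $\nu_2,\ldots,\nu_m$, and put

$$Q(\nu)=(\nu_1+\cdots+\nu_m)\big(3+\nu_1(D^2-1)\big). \tag{16}$$

Then $Q(0)=0$, and $Q(\nu)>0$ for nonzero $\nu\in\mathbb N^m$ with $\nu_1\le2$. If $D$ has no zero, $Q(\nu)>0$ for all nonzero $\nu\in\mathbb N^m$. If $D$ has a zero, taking $\nu_1=4$ makes $Q$ negative. Let $d\ge1$ bound the degree of $Q$.

*Step 1: writing $Q$ as a sum along a schedule.* We find a word $i_1\cdots i_J$ over $\{1,\ldots,m\}$ and rational polynomials $q_1,\ldots,q_J$ of degree at most $d$ such that, identically in $u$ and $\nu$,

$$\sum_{j=1}^J\big[q_j(t_j)-q_j(t_{j+1})\big]=Q(\nu), \tag{17}$$

where $t_j=u+\nu_{i_j}+\cdots+\nu_{i_J}$ and $t_{J+1}=u$.

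Put $B=d+1$ and

$$V=\{(a,a^B,\ldots,a^{B^{m-1}}):a=1,\ldots,B^m\}.$$

No nonzero polynomial of degree at most $d$ vanishes on $V$, because the substitution turns it into a nonzero polynomial in $a$ of degree less than $B^m$. For each $i\le d$, the powers $(u+v\cdot\nu)^i$ with $v\in V$ therefore span the homogeneous polynomials of degree $i$ in $(u,\nu)$. Indeed, a nonzero linear functional annihilating them would give a nonzero polynomial in $v$, of degree at most $i$, vanishing on $V$.

The vectors of $V$ increase componentwise. So there is a word whose suffixes include every $v\in V$ as a vector of letter counts. Prefix further letters so that every letter occurs the same number $c$ of times. This word depends only on $m$ and $d$.

By the spanning property, $Q(\nu)=\sum_ja_j(t_j)$ for rational polynomials $a_j$ of degree at most $d$. Setting $\nu=0$ gives $\sum_ja_j=0$. Hence $q_j=a_1+\cdots+a_j$ satisfies (17).

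*Step 2: a weighted list of jobs.* Define jobs $1,\ldots,K$, where $K=J+2m$, in the following order:

- one *first* job of each type $1,\ldots,m$;
- $J$ *middle* jobs, of types $i_1,\ldots,i_J$;
- one *last* job of each type.

A target passes through the $c+2$ jobs of its type in increasing order. Put $\alpha=2^{c+2}$, and choose an integer $M>2\sum_j\max_{t\in\mathbb N}2^{-t}|q_j(t)|$. Assign weights and potentials as follows.

| job $k$ | weight $w_k$ | potential $\varphi_k(t)$ for $t\ge0$ |
|---|---|---|
| first | $\alpha^{c+2}/2^{c+1}$ | $M\alpha^t$ |
| $j$th middle | $1$ | $M\alpha^t+M2^t+q_j(t)$ |
| last | $2^{c+1}$ | $M\alpha^t+M2^t$ |

With $\varphi_k(t)=0$ for $t<0$, define

$$e_k(t)=\varphi_k(t)-w_k\varphi_k(t-1)+\beta_k\mathbf 1\{t=0\}.$$

Choose the rationals $\beta_k\ge0$ so that $e_K(0)\ge1$ and $e_k(0)\ge e_{k+1}(0)+1$ for $k<K$.

Take any nonempty collection of targets at jobs. List all their current and future jobs, with multiplicity, as $k_0\le\cdots\le k_{\ell-1}$. Let $N$ be the number of first jobs in the list, and put

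$$\Omega_j=\prod_{i<j}w_{k_i},\qquad \Delta(t)=\sum_{j<\ell}\Omega_j\,e_{k_j}(t-j).$$

*Claim. If $t\ge\ell$ and all targets are at first jobs, with $\nu_i$ of type $i$, then $\Delta(t)=\Omega_NQ(\nu)$. In every other case with $t\ge0$, we have $\Delta(t)>0$.*

Telescoping the three parts of the potentials separately gives

$$\begin{aligned}\Delta(t)={}&M\alpha^t+\mathbf 1\{t\ge N\}\,\Omega_N\big(M2^{t-N}+Z\big)\\&-\mathbf 1\{t\ge\ell\}\,M\Omega_\ell\big(\alpha^{t-\ell}+2^{t-\ell}\big)+\mathbf 1\{t<\ell\}\,\Omega_t\beta_{k_t}.\end{aligned} \tag{18}$$

Here $Z=\sum_j[q_j(t_j)-q_j(t_{j+1})]$, where $t_j$ is $t$ minus the number of listed jobs preceding the $j$th middle job, and $t_{J+1}$ is $t$ minus the number of listed first and middle jobs. Terms with negative argument are read as zero. Since every $t_j\le t-N$, we have $|Z|<M2^{t-N}$ when $t\ge N$.

If $t<\ell$, nothing is subtracted in (18), so $\Delta(t)>0$.

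Now let $t\ge\ell$. A target at a first job contributes $c+2$ jobs, with weight product $\alpha^{c+2}$. Any other target contributes at least one job, with weight product $\alpha/2$. If there is a target of the second kind, then $\Omega_\ell\le\alpha^\ell/2$. The subtracted term is then at most $M\alpha^t$, and $\Delta(t)>0$.

Otherwise $\Omega_\ell=\alpha^\ell=\Omega_N2^{\ell-N}$, so all terms containing $M$ cancel. Also $Z=Q(\nu)$, by (17) with $u=t-\ell+N$. This proves the claim.

*Step 3: the Markov chain.* Let $E_k(\zeta)=\sum_te_k(t)\zeta^t$. Choose a rational $\theta>0$ so small that $\theta\alpha\le\frac12$, that $\theta w_k\le\frac12$ for all $k\le K$, and that for all $k<l\le K$ the series

$$N_{k,l}(\zeta)=E_k(\theta\zeta)(1-\theta w_l\zeta)-E_l(\theta\zeta)(1-\theta w_k\zeta) \tag{19}$$

has nonconstant coefficients of total absolute value less than one. This is possible because $e_k(t)=O(\alpha^t)$ with a computable constant. The constant term of (19) is at least one. Hence $N_{k,l}(\zeta)/(1-\zeta)$ has positive coefficients.

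Add a job $K+1$, the *probe*, with $E_{K+1}=0$ and $w_{K+1}=1/\theta$. Add also a *sink*, which is the successor of the probe and of every last job. The successor of any other job is the next job of its type.

For a small rational $\delta>0$, to be fixed below, put

$$Y_k(z)=\frac{\delta^2(1-z)E_k(\delta\theta z)-(1-\delta\theta w_kz)}{1-\delta z},\qquad k\le K+1. \tag{20}$$

We build a chain in which job $k$ moves to its successor with probability $\delta\theta w_k$, and otherwise enters a closed set of auxiliary states. The gains collected from job $k$ before its successor is reached, if it ever is, will have series $Y_k$.

Let $I=d+3$ and $(\mu_1,\ldots,\mu_I)=(\theta,\ldots,\theta,2\theta,\alpha\theta)$. The auxiliary states are these:

- An absorbing state $o$, with gain $0$.
- A state $h_0=h_0^\pm$, with gain $-\frac12$. It stays put with probability $\delta$.
- States $h_j^\pm$ for $1\le j\le I$, with gains $-\frac12\pm\frac j{4I}$. State $h_j^\pm$ stays put with probability $\delta\mu_j$, and moves to $h_{j-1}^\pm$ with probability $\delta(1-\mu_j)$.

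Here and below, all unassigned probability goes to $o$.

The expected gain $t$ steps after $h_j^\pm$ is $\delta^t(-\frac12\pm\psi_j(t))$, where the generating functions of the sequences $\psi_j$ satisfy

$$\Psi_0=0,\qquad \Psi_j(\zeta)=\frac{j/(4I)+(1-\mu_j)\zeta\Psi_{j-1}(\zeta)}{1-\mu_j\zeta}.$$

The $\mu_j$ are nondecreasing, so the numerator is at least $j/(4I)$ on $[0,1/\mu_j)$. Thus $\Psi_j$ has a pole at $1/\mu_j$ of higher order than any earlier $\Psi_i$ has there. It follows that $\psi_1,\ldots,\psi_I$ form a basis of the $I$-dimensional space $\mathcal E$ spanned by $t^i\theta^t$ for $0\le i\le d$, together with $(2\theta)^t$ and $(\alpha\theta)^t$.

For $k\le K$, the partial sums $b_k(t)=\sum_{i\le t}\theta^ie_k(i)$ equal a constant plus an element of $\mathcal E$ for all $t\ge0$. Expanding (20) gives $Y_k(0)=-1+\delta^2e_k(0)$ and

$$\begin{aligned}[z^{t+1}]Y_k&=\delta^{t+1}\big[\theta w_k-1+\delta\big(\delta b_k(t+1)-b_k(t)\big)\big]\\&=\delta^{t+1}\Big[\theta w_k-1+\delta c_{k0}+\delta\sum_{j=1}^Ic_{kj}\psi_j(t)\Big],\end{aligned} \tag{21}$$

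where the $c_{kj}$ are computable rationals, bounded uniformly for $\delta\le1$.

Give job $k\le K$ the gain $Y_k(0)$. Besides the move to its successor, let it move to $h_j^+$ or $h_j^-$, according to the sign of $c_{kj}$, with probability $\delta^2|c_{kj}|$. Let it move to $h_0$ with probability

$$2\delta(1-\theta w_k-\delta c_{k0})-\delta^2\sum_{j=1}^I|c_{kj}|. \tag{22}$$

The expected gain from auxiliary states $t+1$ steps later is then exactly (21). The probe has gain $-1$ and moves to the sink with probability $\delta$, in agreement with $Y_{K+1}=-1$. The sink has gain $-2$ and moves to $o$.

Fix $\delta<1/(28I)$ so small that (22) is nonnegative, every job has gain at most $-\frac78$, and every state moves to $o$ with probability at least $1-3\delta$. The gains are distinct. The greedy order is $o$, then the other auxiliary states, then jobs $1,\ldots,K+1$, then the sink.

With $P$ the transition matrix, $r=-\sum_{t\ge0}P^tg$ is finite and rational, and satisfies (1). The assertions about cycles and the number of states follow from the construction.

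*Step 4: the signs of all losses.* Let the best state $k$ of $x$ have strictly higher priority than $y$. There are three cases.

(a) *State $k$ is auxiliary, or $y$ is the sink.* Then $g(k)-g(y)\ge1/(4I)$. Once some target is in $o$, the greedy rule observes it forever, with zero gain. Whatever the first decision, the expected total of the later gains therefore lies in $[-7\delta,0]$, because $2\sum_{t\ge1}(3\delta)^t\le7\delta$. Every coefficient of $L(y,x)$ is at least $1/(4I)-7\delta>0$.

In the other two cases, $x$ contains no auxiliary state. Starting from a job $l\ge k$, either $\tau_k=1$, with the target at the successor of $l$, or $\tau_k=\infty$. Hence $G_k(l)=Y_l$ and $F_k(l)=\delta\theta w_lz$. Substitution into (3) gives

$$H_{k,l}=\delta^2\,\frac{N_{k,l}(\delta z)}{1-\delta z}\quad(k<l\le K),\qquad H_{k,K+1}=\delta^2E_k(\delta\theta z). \tag{23}$$

(b) *State $y$ is a job other than the probe.* By (23) and the choice of $\theta$, the interchange series that contribute to (4) have positive coefficients. Since $U_k(x)$ has constant term one, so does $L(y,x)$ have positive coefficients.

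(c) *State $y$ is the probe.* Form the list of Step 2 from the targets of $x$ that are at jobs $1,\ldots,K$. The greedy rule follows this list until a target enters an auxiliary state, after which there are no further epochs. Time $j<\ell$ is thus a $k_j$-epoch with probability $(\delta\theta)^j\Omega_j$. By (4) and (23),

$$[z^t]L(y,x)=\delta^2(\delta\theta)^t\Delta(t). \tag{24}$$

*Step 5: conclusion.* If $D$ has no zero, the claim and Step 4 show that all losses are nonnegative. Theorem 1 gives (i).

Suppose instead that $Q(\nu)<0$. Take $\nu_i$ targets at the first job of each type $i$, and one more at the probe. Let $n$ be the total number of targets, and let $T=\ell+1$. By (24) and the claim, the greedy rule is not optimal for $(n,T)$.

It remains to exclude every other index rule for this $(n,T)$. The configurations with at most two targets at jobs $1,\ldots,K$ form a set that is closed under all decisions. On this set every nongreedy decision has strictly positive loss, since $Q$ is positive at nonzero points with $\nu_1\le2$. By backward induction, the optimal decisions on this set are exactly the greedy ones.

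Now put target $i$ in state $a$, target $j\ne i$ in a state $b$ with $g(b)<g(a)$, and all other targets in the sink. The only optimal decision is $i$. An optimal index rule must therefore satisfy $M_i(a,t)>M_j(b,t)$ for all such $i,j,a,b$ and all $t$. It then makes only greedy decisions in every configuration. By symmetry it has the same value as the greedy rule, which is not optimal. This contradiction proves (ii). ∎

### E. Proof of Proposition 1

We have $H_{1,y}=g(1)-g(y)>0$ and $H_{k,4}=G_k(k)\succeq0$. By Corollary 1 and (11), universal optimality is therefore equivalent to $\hat H_{2,3}\succeq0$.

Put $v=z/(1-p(1\mid1)z)$. For $a=2,3$,

$$A_2(a)=1+p(1\mid a)v,\qquad G_2(a)=g(a)+p(1\mid a)g(1)v.$$

Also $(1-F_2(2,2))(1-p(1\mid1)z)=\det(I-zP_2)$. Hence

$$\hat H_{2,3}=[g(2)-g(3)]\,\frac{1-\lambda z}{(1-\rho_2z)(1-\rho'z)},$$

where $\rho'$ is the other eigenvalue of $P_2$. It is real, and $\rho_2+\rho'=p(1\mid1)+p(2\mid2)\ge0$.

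If $\rho'\le0$, the coefficients of the fraction satisfy a two-term recurrence with nonnegative multipliers. They begin with $1$ and $\rho_2+\rho'-\lambda$, so they are all nonnegative exactly when $\lambda\le\rho_2+\rho'$.

If $\rho'>0$ and $\lambda\le\rho_2$, both $(1-\lambda z)/(1-\rho_2z)$ and $1/(1-\rho'z)$ have nonnegative coefficients. If $\rho'>0$ and $\lambda>\rho_2$, the series converges to a negative value for $z\in(1/\lambda,1/\rho_2)$. Together these cases give (7). ∎

### F. Proof of Proposition 2

If $k$ is not absorbing, then $F_k(k,k)=0$, and $\tau_k\le d$ from every initial state. So $\hat H_{k,y}$ is a polynomial of degree at most $2d-2$. If $k$ is absorbing, so is every $y>k$, and $\hat H_{k,y}=0$. Apply Corollary 1 with $T_0=2d-1$. ∎

## REFERENCES

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory*, **55**, 9 (2009), 4040–4050.

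[2] S. Akshay, T. Antonopoulos, J. Ouaknine and J. Worrell. Reachability problems for Markov chains. *Information Processing Letters*, **115**, 2 (2015), 155–158.

[3] D. A. Berry and B. Fristedt. *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, 1985.

[4] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, **21**, 2 (1996), 257–306.

[5] D. A. Castañón. Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics*, **25**, 7 (1995), 1130–1138.

[6] Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821, 2022.

[7] M. Davis. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly*, **80**, 3 (1973), 233–269.

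[8] E. V. Denardo, E. A. Feinberg and U. G. Rothblum. The multi-armed bandit, with constraints. *Annals of Operations Research*, **208** (2013), 37–62.

[9] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability*, **19**, 5 (2009), 2008–2037.

[10] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, **41**, 2 (1979), 148–177.

[11] J. F. C. Kingman and S. Orey. Ratio limit theorems for Markov chains. *Proceedings of the American Mathematical Society*, **15** (1964), 907–910.

[12] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, **43**, 3 (2018), 789–812.

[13] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, **147** (2003), 5–34.

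[14] J. Niño-Mora. Markovian restless bandits and index policies: A review. *Mathematics*, **11**, 7 (2023), 1639.

[15] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, **24**, 2 (1999), 293–305.

[16] V. Powers and B. Reznick. Polynomials that are positive on an interval. *Transactions of the American Mathematical Society*, **352**, 10 (2000), 4677–4692.

[17] P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control*, **30**, 5 (1985), 426–439.

[18] R. B. Washburn and M. K. Schneider. Optimal policies for a class of restless multiarmed bandit scheduling problems with applications to sensor management. *Journal of Advances in Information Fusion*, **3**, 1 (2008).

[19] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, **42**, 2 (1980), 143–149.
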